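# A universal worst case for the residuals of Rockafellar's algorithm in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point algorithm with errors is studied for a proper, convex and lower semi-continuous function which attains its minimum on a Hilbert space. For arbitrary positive regularization parameters, we determine all sequences of residual norms that can occur under prescribed bounds on the errors and on the initial distance to the minimizers. Every such sequence occurs for one and the same function, the $L^1$ norm on $L^2(0,\infty)$. We also find the best constant in weighted quadratic estimates of the residuals, the exact worst case of the last residual and, when the parameters have infinite sum, a necessary and sufficient condition on the error bounds for the residuals to tend to zero. The comparison can include the function value at the last of finitely many steps. It fails for the values at two steps, and for general maximal monotone operators.

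**Keywords:** Proximal point algorithm, subdifferential, non-summable errors, worst case, soft thresholding.

**Mathematics Subject Classification:** 47J25, 47H05, 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space and let $\varphi:H\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous. The subdifferential $A=\partial\varphi$ consists of the pairs $(y,g)$ such that
$$\varphi(z)\ge\varphi(y)+\langle g,z-y\rangle,\quad\forall\,z\in H.$$
It is maximal monotone, so for $\beta>0$ the resolvent $J_\beta=(I+\beta A)^{-1}$ is a nonexpansive map defined on all of $H$. We always assume that the set $F:=A^{-1}(0)$ of minimizers of $\varphi$ is nonempty, and we write $P_F$ for the projection onto it.

**Notation:** An *index interval* is a nonempty finite set of consecutive non-negative integers. For a real sequence $\{c_n\}$ we write $c(I)=\sum_{n\in I}c_n$ and $c[i,j]=c_i+\dots+c_j$. Empty sums are zero, and $t_+=\max\{t,0\}$.

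Given $x_0\in H$, parameters $\beta_n>0$ and errors $e_1,e_2,\ldots\in H$, the proximal point algorithm (PPA) of Rockafellar [15] computes
$$y_n=J_{\beta_n}x_n,\qquad x_{n+1}=y_n+e_{n+1},\qquad n\ge0.\tag{1}$$
We call this a *run*. Its $n$th *residual* is $g_n=(x_n-y_n)/\beta_n$. We treat the starting point as one more error by putting $y_{-1}=P_Fx_0$ and $e_0=x_0-y_{-1}$. Thus $\|e_0\|=\operatorname{dist}(x_0,F)$, and (1) takes the form
$$e_n=y_n-y_{n-1}+\beta_ng_n,\qquad g_n\in A(y_n),\qquad n\ge0.\tag{2}$$

For $\{\beta_n\}$ bounded away from zero, Rockafellar proved weak convergence when the errors are summable. Boikanyo and Moroşanu [6] examined what remains without summability. For such parameters, they showed that $\{x_n\}$ is bounded under bounded errors if $A$ is coercive, and under square summable errors if $\varphi(x)\to\infty$ as $\|x\|\to\infty$. In the second case all weak limit points are minimizers. They also admitted errors in $\ell^p$, $1\le p<2$, in a modification of Xu's algorithm.

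Each of these conditions on the errors involves only their norms, and each is handled by an estimate of its own. This suggests a question about (1) which covers all such conditions at once: *Given the parameters $\beta_n$ and bounds $\|e_n\|\le\varepsilon_n$, exactly which sequences $\{\|g_n\|\}$ can occur?*

The earlier results known to us concern one measure of performance at a time. If $e_n=0$ for $n\ge1$, then
$$\|g_N\|\le\frac{\operatorname{dist}(x_0,F)}{\beta_0+\dots+\beta_N}.\tag{3}$$
Estimates of this order go back to Brézis and Lions [8] and Güler [12]. Using the performance estimation method of Drori and Teboulle [9], Taylor, Hendrickx and Glineur [16] showed that a multiple of the absolute value is a worst case for the last function value, and conjectured that (3) is the exact bound for the last residual. Proofs of (3) are given by Gu and Yang [11] and in [5].

In the presence of errors, Barré, Taylor and Bach [3] express the worst case over a fixed number of steps as a semidefinite program. Bravo, Cominetti and Pavez-Signé [7] estimate the residuals of inexact Krasnosel'skii-Mann iterations under a boundedness assumption. Liu and Hu [13] estimate the last function value for inexact Douglas-Rachford splitting, with coefficients which are sharp when a single error is present.

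We answer the question by an explicit criterion, and we show that one function accounts for all cases. Whatever $H$ and $\varphi$ are, the entire sequence $\{\|g_n\|\}$ is reproduced, with the same parameters and with no larger errors, by the PPA for
$$\Phi(\theta)=\int_0^\infty|\theta(s)|\,ds,\qquad\theta\in L^2(0,\infty)\tag{4}$$
(see Section 3). No coercivity, boundedness of the iterates, or restriction on the positive numbers $\beta_n$ is needed. The proof rests on a weighted estimate established in Section 2. In Section 4 we extend (3) to an exact formula for arbitrary errors and, when $\sum\beta_n=\infty$, we characterize the error bounds which force $g_n\to0$. Section 5 shows how far the comparison extends to function values.

## 2 Weighted estimates for the PPA

In this section we fix a run, an integer $N\ge0$ and positive weights $r_0,\dots,r_N$. All index intervals lie in $\{0,\dots,N\}$. Put
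$$q(I)=\frac{\beta(I)}{r(I)}.$$
We call an index interval $B$ a *block* if $q(I)\le q(B)$ for every initial segment $I$ of $B$. Passing to complements, this is the same as $q(I)\ge q(B)$ for every final segment $I$ of $B$. Singletons are blocks. A family of pairwise disjoint blocks is *ordered* if $q(B)\ge q(B')$ whenever a member $B'$ begins immediately after a member $B$ ends.

The first lemma is the pooling of adjacent violators from isotonic regression [1].

**Lemma 1** *Let $\mathcal P$ be an ordered family and let $n\le N$ be an index which belongs to none of its members. Then there is a block $B$, which is the union of $\{n\}$ and of the members of a subfamily $\mathcal C\subset\mathcal P$, such that $(\mathcal P\setminus\mathcal C)\cup\{B\}$ is ordered.*

**Proof:**

Suppose that a block $B''$ begins immediately after a block $B'$ and that $q(B')<q(B'')$. Their union $U$ satisfies $q(B')\le q(U)\le q(B'')$. An initial segment of $U$ contained in $B'$ has ratio at most $q(B')\le q(U)$. The complement of any other proper initial segment is a final segment of $B''$, and so has ratio at least $q(B'')\ge q(U)$. Hence $U$ is a block.

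Start with $B=\{n\}$. As long as an adjacent member of $\mathcal P$ violates the ordering with $B$, absorb it into $B$. At each stage $B$ is a block, and the process stops after finitely many stages. ■

For an index interval $I=\{i,\dots,j\}$ and $s\ge0$, define
$$Q_I(s)=\frac{\|y_j-y_{i-1}\|^2+2\beta(I)\big(\varphi(y_j)-\varphi(y_{i-1})\big)+\beta(I)^2s}{r(I)}.$$
The next lemma connects pooling with the convexity of $\varphi$.

**Lemma 2** *In the situation of Lemma 1, and for $s=\|g_n\|^2$,*
$$Q_B(s)\le\frac{\|e_n\|^2}{r_n}+\sum_{I\in\mathcal C}Q_I(s).\tag{5}$$

**Proof:**

For $m\ge-1$ put
$$D_m=\varphi(y_m)-\varphi(y_n)-\langle g_n,y_m-y_n\rangle.$$
Then $D_m\ge0$ and $D_n=0$. For $I=\{i,\dots,j\}$ put $v_I=y_j-y_{i-1}+\beta(I)g_n$. Expanding the square gives
$$Q_I(s)=\frac{\|v_I\|^2}{r(I)}+2q(I)(D_j-D_{i-1}).\tag{6}$$
Also $v_{\{n\}}=e_n$ by (2).

List $\{n\}$ and the members of $\mathcal C$ from left to right as $I_1,\dots,I_t$. Let $m_0=\min B-1$ and $m_l=\max I_l$. Put $a_l=0$ if $I_l=\{n\}$ and $a_l=q(I_l)$ otherwise, and put $a_0=a_{t+1}=q(B)$. By (6) and summation by parts, the right hand side of (5) minus the left hand side equals
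$$\left[\sum_{l=1}^t\frac{\|v_{I_l}\|^2}{r(I_l)}-\frac{\|v_B\|^2}{r(B)}\right]+2\sum_{l=0}^t(a_l-a_{l+1})D_{m_l}.$$
Since $v_B=\sum_lv_{I_l}$ and $r(B)=\sum_lr(I_l)$, the bracket is non-negative by the Cauchy-Schwarz inequality.

In the last sum, the term with $I_l=\{n\}$ vanishes because $D_n=0$. In every other term we have $a_l\ge a_{l+1}$. This is obvious if $I_{l+1}=\{n\}$. Otherwise it holds for $l=0$ and $l=t$ because $B$ is a block, and for the remaining $l$ because $\mathcal P$ is ordered. Hence (5) follows. ■

We now insert the indices in decreasing order of $\|g_n\|$, in the manner of the greedy algorithm of Edmonds [10].

**Proposition 1** *For each $s>0$ the set $S(s)=\{n\le N:\|g_n\|^2>s\}$ has a partition $\mathcal P(s)$ into blocks, depending on $s$ only through $S(s)$, such that*
$$\int_0^\infty\sum_{B\in\mathcal P(s)}\frac{\beta(B)^2}{r(B)}\,ds\le\sum_{n=0}^N\frac{\|e_n\|^2}{r_n}.\tag{7}$$

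**Proof:**

List $0,\dots,N$ as $n_0,\dots,n_N$ so that the numbers $s_k=\|g_{n_k}\|^2$ are nonincreasing, and put $s_{N+1}=0$. Starting from the empty family $\mathcal P_{-1}$, let $\mathcal P_k$ be obtained from $\mathcal P_{k-1}$ by inserting $n_k$ as in Lemma 1. It is an ordered partition of $\{n_0,\dots,n_k\}$. Set $\mathcal P(s)=\mathcal P_k$ for $s_{k+1}\le s<s_k$, and $\mathcal P(s)=\emptyset$ for $s\ge s_0$.

Denote
$$M_k=\sum_{B\in\mathcal P_k}\frac{\beta(B)^2}{r(B)},\qquad W_k=\sum_{B\in\mathcal P_k}Q_B(s_{k+1}),$$
so that $W_{-1}=0$. By Lemma 2,
$$W_k+(s_k-s_{k+1})M_k=\sum_{B\in\mathcal P_k}Q_B(s_k)\le W_{k-1}+\frac{\|e_{n_k}\|^2}{r_{n_k}}.$$
Summing over $k$, we obtain (7) with the additional term $W_N$ on the left. It remains to show that $W_N\ge0$.

Let $B_1,\dots,B_t$ be the members of $\mathcal P_N$ from left to right, and let $\psi_l=\varphi(y_{\max B_l})-\min\varphi\ge0$. Put $\psi_0=\varphi(y_{-1})-\min\varphi=0$. Then
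$$\frac{W_N}2\ge\sum_{l=1}^tq(B_l)(\psi_l-\psi_{l-1})=q(B_t)\psi_t+\sum_{l=1}^{t-1}\big(q(B_l)-q(B_{l+1})\big)\psi_l\ge0.\qquad■$$

**Theorem 1** *Let $r_n>0$ and $c_n\ge0$ for $0\le n\le N$, and put*
$$K=\max_B\frac{c(B)\,r(B)}{\beta(B)^2},$$
*where $B$ ranges over the blocks in $\{0,\dots,N\}$. Then every run satisfies*
$$\sum_{n=0}^Nc_n\|g_n\|^2\le K\sum_{n=0}^N\frac{\|e_n\|^2}{r_n}.\tag{8}$$
*The constant $K$ is the best possible, already for $\varphi(x)=|x|$ on $\mathbb R$.*

**Proof:**

The left hand side of (8) equals $\int_0^\infty\sum_{B\in\mathcal P(s)}c(B)\,ds$, and $c(B)\le K\beta(B)^2/r(B)$. So (8) follows from (7).

Let $B=\{i,\dots,j\}$ attain the maximum. For $n\in B$ put
$$g_n=1,\qquad e_n=q(B)r_n,\qquad y_n=q(B)\,r[i,n]-\beta[i,n],$$
and let all three be zero for $n\notin B$. Since $B$ is a block, $y_n\ge0$. Moreover $y_j=0$. Therefore (2) holds for $\varphi(x)=|x|$, with errors which are not all zero, and both sides of (8) equal $c(B)$. ■

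**Remark:** For $c_n=r_n=\beta_n$ we get $K=1$. This is the classical energy estimate, of the kind used in the proof of Theorem 3 of [6]. In general $K$ has the form of Muckenhoupt's constant [14] for a pair of weights, with the supremum restricted to blocks.

## 3 Comparison with soft thresholding

The function $\Phi$ in (4) is proper, convex and, by Fatou's lemma, lower semi-continuous. Its only minimizer is $0$. Its resolvents act pointwise by soft thresholding, so for $\Phi$ the PPA reads as follows.

**Algorithm 1**

Step 1. Choose $x_0\in L^2(0,\infty)$ and put $e_0=x_0$.

Step 2. For each $n\ge0$, compute $y_n(s)=\operatorname{sign}(x_n(s))\,(|x_n(s)|-\beta_n)_+$.

Step 3. Put $x_{n+1}=y_n+e_{n+1}$.

We can now answer the question of the Introduction.

**Theorem 2** *Let $\beta_n>0$, $\varepsilon_n\ge0$ and $\lambda_n\ge0$ for $n\ge0$, and put $\lambda_{-1}=0$. The following conditions are equivalent.*

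(i) *For some Hilbert space $H$ and some proper, convex, lower semi-continuous $\varphi$ with $F\ne\emptyset$, there is a run with $\|e_n\|\le\varepsilon_n$ and $\|g_n\|=\lambda_n$ for all $n\ge0$.*

(ii) *There is such a run of Algorithm 1.*

(iii) *There are non-negative functions $E_n\in L^2(0,\infty)$ with $\|E_n\|\le\varepsilon_n$ such that, for all $0\le m\le n$,*
$$\sum_{k=m}^nE_k(s)\ge\sum_{k=m}^n\beta_k\quad\text{for almost all $s$ with }\ \lambda_{m-1}^2\le s<\min_{m\le k\le n}\lambda_k^2.\tag{9}$$

In (iii), each error is distributed among the levels $s$. From the moment the squared residual rises above a level, and for as long as it stays there, the errors assigned to that level must keep up with the sum of the parameters.

**Proof:**

Clearly (ii) implies (i). Steps 1 and 2 show that (i) implies (iii), and Step 3 shows that (iii) implies (ii).

Step 1: Assume (i) and fix $N$. Let $\mathcal K$ be the closed convex set of all $(E_0,\dots,E_N)$, with non-negative $E_n\in L^2(0,\infty)$, which satisfy (9) for $n\le N$. We claim that for any positive weights $r_n$ there is an element of $\mathcal K$ with
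$$\sum_{n=0}^N\frac{\|E_n\|^2}{r_n}\le\sum_{n=0}^N\frac{\varepsilon_n^2}{r_n}.\tag{10}$$

Take $\mathcal P(s)$ from Proposition 1. Put $E_n(s)=q(B)r_n$ if $n\in B\in\mathcal P(s)$, and $E_n(s)=0$ if $n\notin S(s)$. These are step functions. Since
$$\sum_{n\in B}\frac{E_n(s)^2}{r_n}=\frac{\beta(B)^2}{r(B)},$$
inequality (10) follows from (7).

If $s$ is as in (9), then $\{m,\dots,n\}\subset S(s)$ and $m-1\notin S(s)$. Hence $\{m,\dots,n\}$ is a disjoint union of initial segments $I$ of blocks $B\in\mathcal P(s)$. On each of them, $\sum_{k\in I}E_k(s)=q(B)r(I)\ge\beta(I)$. This gives (9) and proves the claim.

Step 2: Let $U$ be the set of $t\in\mathbb R^{N+1}$ for which some element of $\mathcal K$ satisfies $\|E_n\|^2\le t_n$ for all $n\le N$. It is nonempty and convex. It is also closed, because bounded sequences in $\mathcal K$ have weak limit points in $\mathcal K$ and the norm is weakly lower semi-continuous.

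Suppose that $(\varepsilon_0^2,\dots,\varepsilon_N^2)\notin U$. Then there is $w\in\mathbb R^{N+1}$ with
$$\sum_{n=0}^Nw_n\varepsilon_n^2<\inf_{t\in U}\sum_{n=0}^Nw_nt_n.$$
Increasing a coordinate does not lead out of $U$, so $w_n\ge0$. The points of $U$ have non-negative coordinates, so the strict inequality persists when a small positive number is added to every $w_n$. Taking then $r_n=1/w_n$, we contradict (10).

Thus for every $N$ there are non-negative $E_0^N,\dots,E_N^N$ with $\|E_n^N\|\le\varepsilon_n$ which satisfy (9) for $n\le N$. Along a diagonal subsequence, $E_n^N$ converges weakly to some $E_n$ for each $n$. Each requirement in (iii) involves finitely many of the functions and defines a closed convex set, so it holds in the limit.

Step 3: Assume (iii), and let $\chi_n$ be the characteristic function of $(0,\lambda_n^2)$. Fix $s>0$ outside the countably many exceptional null sets. Split $\{n:\lambda_n^2>s\}$ into maximal sets $I$ of consecutive integers. One of them may be infinite, and we allow $\beta(I)=\infty$. If $m=\min I$ and $n\in I$, put
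$$Z_n(s)=\min\Big\{\sum_{k=m}^nE_k(s),\ \beta(I)\Big\},\qquad\theta_n(s)=Z_n(s)-\beta[m,n].$$
Put $\theta_n(s)=0$ if $\lambda_n^2\le s$, and in particular $\theta_{-1}=0$. The endpoints of the set $I$ containing $n$ are monotone functions of $s$, so $\theta_n$ is measurable. By (9), $\theta_n(s)\ge0$, with equality if $n$ is the last element of $I$.

Define
$$\tilde E_n=\theta_n-\theta_{n-1}+\beta_n\chi_n.\tag{11}$$
Its value at $s$ is $Z_m(s)$ for $n=m$, it is $Z_n(s)-Z_{n-1}(s)$ for the other $n\in I$, and it is $0$ if $\lambda_n^2\le s$. Hence $0\le\tilde E_n\le E_n$. It follows that $\|\tilde E_n\|\le\varepsilon_n$ and, by (11), that $\theta_n\in L^2(0,\infty)$.

Finally, $\Phi(z)\ge\langle\chi_n,z\rangle$ for all $z$, with equality for $z=\theta_n$. Therefore $\chi_n\in\partial\Phi(\theta_n)$. So (11) is relation (2) for a run of Algorithm 1 with errors $\tilde E_n$ and residuals $\chi_n$, and $\|\chi_n\|=\lambda_n$. ■

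**Remarks:**

1). To reproduce the steps $0,\dots,N$, at most $N+1$ dimensions are needed. Replace $\lambda_n$ by $0$ for $n>N$, which only removes constraints from (9). Let $s_1<\dots<s_d$ be the distinct positive values of $\lambda_n^2$, and let $s_0=0$. Averaging each $E_n$ over the intervals $(s_{i-1},s_i)$, and setting it to zero beyond $s_d$, preserves (iii). Step 3 then produces step functions, that is, a run for the weighted $\ell^1$ norm $\sum_i\sqrt{s_i-s_{i-1}}\,|\xi_i|$ on $\mathbb R^d$.

2). The residual norms are preserved and the error norms do not increase. Hence the comparison also preserves relative error criteria such as $\|e_{n+1}\|\le\sigma_n\|x_n-J_{\beta_n}x_n\|$.

3). If $f$ is convex with an $L$-Lipschitz gradient, then $I-L^{-1}\nabla f$ is the resolvent $J_{1/L}$ of a subdifferential (see [4, Theorem 18.15]), and $g_n=\nabla f(x_n)$. So, for such functions with a minimizer, Theorem 2 also describes the possible gradient norms of the inexact gradient method with step $1/L$.

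For the exact algorithm, Theorem 2 turns (3) into a complete description.

**Corollary 1** *Let $t_n=\beta[0,n]$ and $t_{-1}=0$. A non-negative sequence $\{\lambda_n\}$ is the sequence of residual norms of a run with $\operatorname{dist}(x_0,F)\le R$ and $e_n=0$ for $n\ge1$ if and only if it is nonincreasing and*
$$\sum_{n=0}^\infty(t_n^2-t_{n-1}^2)\lambda_n^2\le R^2.$$

**Proof:**

Here $E_n=0$ for $n\ge1$, so (9) holds for all $m\ge1$ exactly when $\{\lambda_n\}$ is nonincreasing. For $m=0$ it then says that $E_0\ge t_n\chi_n$ for every $n$. The least such function satisfies $E_0^2=\sum_n(t_n^2-t_{n-1}^2)\chi_n$. ■

## 4 Remarks on the last residual

We now compute the largest possible value of $\|g_N\|$ under given bounds $\varepsilon=\{\varepsilon_n\}$. For fixed $N$, put
$$T_n=\beta[n,N],\qquad T_{N+1}=0,\qquad\omega_n=T_n^2-T_{n+1}^2.$$
Let $h$ be the least concave function on $[0,T_0^2]$ such that
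$$h(T_m^2)\ge\varepsilon[m,N],\qquad0\le m\le N+1,\tag{12}$$
and define
$$\Gamma_N(\varepsilon)=\Big(\int_0^{T_0^2}h'(t)^2\,dt\Big)^{1/2}.$$

The function $h$ is nondecreasing and piecewise linear, and equality holds in (12) at its endpoints and corners. Let $\sigma_n$ be its slope on $[T_{n+1}^2,T_n^2]$, and put $\sigma_{-1}=0$. Then $0\le\sigma_0\le\dots\le\sigma_N$ and $\Gamma_N(\varepsilon)^2=\sum_n\omega_n\sigma_n^2$.

For $0=a_{-1}\le a_0\le\dots\le a_N$, summation by parts gives
$$\sum_{n=0}^Na_n\varepsilon_n\le\sum_{m=0}^N(a_m-a_{m-1})h(T_m^2)=\sum_{n=0}^Na_n\omega_n\sigma_n,$$
with equality for $a_n=\sigma_n$. Hence $\sum_n\sigma_n\varepsilon_n=\Gamma_N(\varepsilon)^2$, and we have the usual dual formula of isotonic regression (see [2]):
$$\Gamma_N(\varepsilon)=\max\Big\{\sum_{n=0}^Na_n\varepsilon_n:\ 0\le a_0\le\dots\le a_N,\ \sum_{n=0}^N\omega_na_n^2\le1\Big\}.\tag{13}$$

**Theorem 3** *Every run with $\|e_n\|\le\varepsilon_n$ for $n\ge0$ satisfies $\|g_N\|\le\Gamma_N(\varepsilon)$. For each $N$, equality holds for some such run of Algorithm 1.*

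**Proof:**

Step 1: Put $r_n=\varepsilon_n/\sigma_n$ if $\sigma_n>0$, and $r_n=0$ otherwise. Let $\{i,\dots,j\}$ be a maximal index interval on which $\sigma_n$ is constant. Equality holds in (12) for $m=i$ and $m=j+1$. Therefore
$$\varepsilon[m,j]\le\sigma_i(T_m^2-T_{j+1}^2),\qquad i\le m\le j,$$
with equality for $m=i$. In particular $\varepsilon_n=0$ when $\sigma_n=0$, so $\varepsilon_n=\sigma_nr_n$ for all $n\le N$. Dividing by $\sigma_i$ when it is positive and adding over the intervals, we get
$$r[m,N]\le T_m^2,\quad\text{with equality if }\sigma_m>\sigma_{m-1}.\tag{14}$$

Step 2: For $0<\delta<1$, the positive weights $(1-\delta)r_n+\delta\omega_n$ also satisfy the inequalities in (14). Apply Theorem 1 with these weights, with $c_N=1$, and with $c_n=0$ for $n<N$. Then $K\le1$, so
$$(1-\delta)\|g_N\|^2\le\sum_{n=0}^N\sigma_n\varepsilon_n=\Gamma_N(\varepsilon)^2.$$
Letting $\delta\to0$ gives the bound.

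Step 3: For $n\le N$ put
$$\lambda_n^2=\sum_{m=0}^nT_m^2(\sigma_m^2-\sigma_{m-1}^2).$$
Define $E_n(s)=r_n/T_m$ if $\lambda_{m-1}^2\le s<\lambda_m^2$ for some $m\le n$, and $E_n(s)=0$ otherwise. For $n>N$ put $\lambda_n=0$ and $E_n=0$. Then $\|E_n\|=r_n\sigma_n=\varepsilon_n$ for $n\le N$, and $\lambda_N^2=\sum_m\omega_m\sigma_m^2=\Gamma_N(\varepsilon)^2$.

The range of $s$ in (9) is nonempty only if $n\le N$ and $\sigma_m>\sigma_{m-1}$. In that case (14) gives
$$\sum_{k=m}^nE_k(s)=\frac{r[m,n]}{T_m}\ge\frac{T_m^2-T_{n+1}^2}{T_m}\ge T_m-T_{n+1}=\beta[m,n].$$
Theorem 2 now provides the required run. ■

**Example:**

If only $\varepsilon_0$ is nonzero, then $h$ is linear and Theorem 3 reduces to (3). If $\beta_n=\beta$ and $\varepsilon_n=C$ for all $n\ge0$, then the points $(k^2\beta^2,kC)$ already lie on a concave curve. The exact bound is therefore
$$\|x_N-J_\beta x_N\|\le C\Big(1+\frac13+\dots+\frac1{2N+1}\Big)^{1/2}.\tag{15}$$

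**Theorem 4** *Assume that $\sum_{n=0}^\infty\beta_n=\infty$. Then $g_n\to0$ for all $H$, all $\varphi$ with $F\ne\emptyset$ and all runs with $\|e_n\|\le\varepsilon_n$ if and only if $\Gamma_N(\varepsilon)\to0$. This condition is unaffected by a change of finitely many $\varepsilon_n$.*

**Proof:**

Sufficiency follows from Theorem 3. Let $\varepsilon^M$ be obtained from $\varepsilon$ by replacing $\varepsilon_0,\dots,\varepsilon_M$ by zero. For $N\ge M$, every sequence admitted in (13) satisfies $a_MT_M\le1$. Hence
$$\Gamma_N(\varepsilon^M)\le\Gamma_N(\varepsilon)\le\Gamma_N(\varepsilon^M)+\frac{\varepsilon[0,M]}{\beta[M,N]}.\tag{16}$$
The last term tends to zero as $N\to\infty$, which proves the final assertion.

Suppose that $\limsup\Gamma_N(\varepsilon)>c>0$. By (16) we can choose $0=N_0<N_1<\dots$ with $\Gamma_{N_k}(\varepsilon^{N_{k-1}})>c$. By Theorem 3, for each $k\ge1$ there is a run of Algorithm 1 with $\|g_{N_k}\|>c$ whose errors are bounded by $\varepsilon_n$ and vanish unless $N_{k-1}<n\le N_k$.

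Place these runs on disjoint copies of $(0,\infty)$. At each step only finitely many of them are nonzero, and at most one has a nonzero error. Since soft thresholding acts pointwise, together they form a run for the $L^1$ norm on $L^2(\mathbb N\times(0,\infty))$. It satisfies $\|e_n\|\le\varepsilon_n$ for all $n$ and $\|g_{N_k}\|>c$ for all $k\ge1$. ■

The next result extends the statement on weak limit points in [6] to larger classes of errors, without the growth condition on $\varphi$.

**Corollary 2** *Let $\beta_n\ge\beta>0$ and $F\ne\emptyset$. If $\{\|e_n\|\}\in\ell^p$ for some finite $p$, or if $\|e_n\|\sqrt{\ln n}\to0$, then $g_n\to0$ and every weak limit point of $\{x_n\}$ lies in $F$.*

*If $\beta_n=\beta$ for all $n$, and $\{\varepsilon_n\}$ is nonincreasing with $\varepsilon_n\sqrt{\ln n}\not\to0$, then for some $H$ and $\varphi$ there is a run with $\|e_n\|\le\varepsilon_n$ and $g_n\not\to0$.*

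**Proof:**

We have $\omega_n=\beta_n(\beta_n+2T_{n+1})\ge\beta^2(2(N-n)+1)$. By Theorem 3, (13) and the Cauchy-Schwarz inequality,
$$\beta^2\|g_N\|^2\le\sum_{n=0}^N\frac{\|e_n\|^2}{2(N-n)+1}.$$
In the first case we may assume $p>2$. The sum is then the convolution of a sequence in $\ell^{p/2}$ with a sequence in the conjugate space, so it tends to zero. In the second case it is at most
$$\frac1N\sum_{n\le N/2}\|e_n\|^2+\Big(\sum_{k=0}^N\frac1{2k+1}\Big)\sup_{n>N/2}\|e_n\|^2,$$
which also tends to zero.

In both cases $x_{n+1}-y_n\to0$, so a weak limit point of $\{x_n\}$ is one of $\{y_n\}$. It lies in $F$ because $A$ is demiclosed.

For the last assertion, (13) and the computation leading to (15) give
$$\beta^2\Gamma_N(\varepsilon)^2\ge\varepsilon_N^2\sum_{k=0}^N\frac1{2k+1}.$$
The right hand side does not tend to zero, and Theorem 4 applies. ■

## 5 Other quantities and other operators

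It is natural to ask whether Algorithm 1 is also the worst case for the values of $\varphi$. The last value can be added to the comparison.

**Proposition 2** *For every run and every $N$, there is a run of Algorithm 1 with the same parameters whose errors $\tilde e_n$, residuals $\tilde g_n$ and points $\tilde y_n$ satisfy*
$$\|\tilde e_n\|\le\|e_n\|,\quad\|\tilde g_n\|=\|g_n\|\quad(0\le n\le N),\qquad\Phi(\tilde y_N)\ge\varphi(y_N)-\min\varphi.$$

**Proof:**

Let $\chi_n$ be the characteristic function of $(0,\|g_n\|^2)$. Consider the set $\Theta$ of all $(\theta_0,\dots,\theta_N)\in L^2(0,\infty)^{N+1}$ such that, with $\theta_{-1}=0$,
$$\theta_n=\chi_n\theta_n\ge0,\qquad\|\theta_n-\theta_{n-1}+\beta_n\chi_n\|\le\|e_n\|,\qquad0\le n\le N.$$
It is bounded, closed and convex. As in Step 3 of the proof of Theorem 2, each of its elements gives the steps $0,\dots,N$ of a run of Algorithm 1 with residuals $\chi_n$. On $\Theta$ the function $\Phi(\theta_N)=\langle\chi_N,\theta_N\rangle$ is weakly continuous. So it suffices to show that its supremum is at least $\varphi(y_N)-\min\varphi$.

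Fix $\delta>0$ and continue the given run after step $N$ with $\beta_n=\delta$ and $e_n=0$. For $n>N$ we have $y_{n-1}-y_n=\delta g_n$. Monotonicity of $A$ gives $\|g_n\|\le\|g_{n-1}\|$, and so
$$\varphi(y_{n-1})-\varphi(y_n)\le\delta\langle g_{n-1},g_n\rangle\le\delta\|g_{n-1}\|^2.$$
The sequence $\{y_n\}$ is bounded, since $J_\delta$ is nonexpansive and fixes the points of $F$. Also $g_n\to0$ by Corollary 2. Hence $\varphi(y_n)-\min\varphi\le\langle g_n,y_n-y_{-1}\rangle\to0$, and
$$\varphi(y_N)-\min\varphi\le\delta\sum_{n\ge N}\|g_n\|^2.$$

Apply the proof of Theorem 2 to the continued run. It yields non-negative functions $\theta_n$ with $(\theta_0,\dots,\theta_N)\in\Theta$ and $\theta_{n-1}-\theta_n=\delta\chi_n$ for $n>N$. Therefore
$$\Phi(\theta_N)\ge\delta\sum_{n>N}\|g_n\|^2\ge\varphi(y_N)-\min\varphi-\delta\|g_N\|^2.$$
Since $\Theta$ does not depend on $\delta$, we may let $\delta\to0$. ■

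Two values cannot be compared at once, even if the residuals are ignored.

**Proposition 3** *Let $\beta_0=\beta_1=1$, $\beta_2=3$ and $e_2=0$. Every run of Algorithm 1 satisfies*
$$4\Phi(y_1)+2\Phi(y_2)\le\|e_0\|^2+\|e_1\|^2.\tag{17}$$
*The same inequality fails for a convex function on $\mathbb R^3$ with minimum value $0$.*

**Proof:**

Fix $s$, and put $a=|e_0(s)|$, $b=|e_1(s)|$ and $t=((a-1)_++b-1)_+$. Then $|y_1(s)|\le t$ and $|y_2(s)|\le(t-3)_+$. If $t>0$, then either $b=t+1$ or $a+b=t+2$. Hence
$$a^2+b^2\ge\min\Big\{(t+1)^2,\frac{(t+2)^2}2\Big\}\ge\max\{4t,6t-6\}=4t+2(t-3)_+.$$
The inequality between the outer terms is trivial for $t=0$. Integration gives (17).

Now let $\varphi(x)=\max\{0,\langle g_0,x\rangle,\langle g_1,x\rangle,\langle g_2,x\rangle\}$, where
$$g_0=(0,1,1),\qquad g_1=(1,1,1),\qquad g_2=(\tfrac13,\tfrac23,1).$$
Take $x_0=(0,2,3)$ and $e_1=(2,2,3)$. The points $y_n=x_n-\beta_ng_n$ are
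$$y_0=(0,1,2),\qquad y_1=(1,2,4),\qquad y_2=(0,0,1).$$
Since $\varphi(y_n)=\langle g_n,y_n\rangle$ for $n=0,1,2$, we have $g_n\in\partial\varphi(y_n)$, so these are the points of the run.

The point $z=\frac13(-1,-1,1)$ lies in $F$, and $\|x_0-z\|^2=38/3$. Consequently
$$\|e_0\|^2+\|e_1\|^2\le\frac{38}3+17<30=4\varphi(y_1)+2\varphi(y_2).\qquad■$$

**Remark:** Theorem 2 does not extend to general maximal monotone operators. For $A(\xi_1,\xi_2)=(-\xi_2,\xi_1)$ on $\mathbb R^2$, with $\beta_n=1$ and $e_n=0$ for $n\ge1$, we have $\|g_2\|=\|x_0\|/\sqrt8$. This exceeds the bound $\|x_0\|/3$ which (3) gives for subdifferentials.
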